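\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,bm,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\one}{\mathds 1}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathbf A}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbb E}
\newcommand{\ph}{\bm\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Sensitivity of networks by counting walks]{Sensitivity of Erd\H{o}s--R\'enyi and Scale-Free Networks by Counting Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Angulo, Lippner, Liu and Barab\'asi found that linear units coupled through a large Erd\H{o}s--R\'enyi network respond like one unit, whereas units coupled through a scale-free network do not. Here we prove this from first principles. For Erd\H{o}s--R\'enyi networks with $pN\gg\log N$, one crude count of closed walks and a variance calculation show that the first eigenvector carries all but $O(1/pN)$ of the weight in the mean response, in probability. For degrees following a power law of exponent $\gamma>2$ up to the natural cutoff $N^\beta$, $\beta=1/(\gamma-1)$, we prove that this weight vanishes and that new behavior emerges. We obtain the announced rate $N^{-\beta}$ for $\gamma>3$, and for $\gamma=3$ under random wiring. We show that this rate is false in the remaining cases and find the correct one.
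\end{abstract}

\maketitle

\section{Introduction}

Whether a large network of identical units can be replaced by one effective unit is a basic question about collective dynamics. For linear units, Angulo, Lippner, Liu and Barab\'asi \cite{ALLB} reduced it to the overlaps between the eigenvectors of the network and the constant vector. Their main result concerns the normalized squared overlap $w_1$ of the first eigenvector, and it has two parts. In Erd\H{o}s--R\'enyi (ER) networks with $pN\gg\log^4N$, both $w_1$ and the normalized first eigenvalue are $1+O(1/\sqrt{pN})$, so no new behavior emerges. In scale-free (SF) networks of exponent $\gamma>2$, they state that $w_1=O(N^{-\beta})$ with $\beta=1/(\gamma-1)$, and that new behavior does emerge. Their proofs are in a supplement that was not available to us, so we take the statements from the main text.

The published proofs of the ER part that we know of rest on substantial estimates for the norm of a random matrix. The closest is that of Lugosi, Mendelson and Zhivotovskiy \cite[Lemma 4]{LMZ}, who build on Mitra \cite{Mitra} and obtain $1-w_1=O(1/pN)$ for unweighted networks. They use the sharp norm bound of Bandeira and van Handel \cite{BvH} and concentration of eigenvalues \cite{AKV}. Glos et al.\ \cite[Appendix A]{Glos} use matrix concentration \cite{CR} instead and reach $O(\sqrt{\log N/pN})$, which misses the rate in \cite{ALLB}. In SF networks the largest eigenvalues are well understood \cite{CLV}. Localization of the first eigenvector is familiar in physics \cite{MZN,PC}, and has been proved for independent links and $\gamma>3$ by pruning the network to a forest \cite{BK}.

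Here we show that none of this machinery is needed. We regard the overlaps as a probability distribution on the eigenvalues and apply Markov's inequality to its low moments. In the ER case the variance supplies the whole rate. It remains only to keep the second eigenvalue below half of the first, and a one-paragraph count does that. In the SF case one hub forces the first eigenvalue to be large, so its overlap must be small. The proofs of both theorems use only basic linear algebra and the inequalities of Markov, Chebyshev and Cauchy--Schwarz.

The ingredients are classical, and our contribution is the short route through them. The link between overlaps and walks is standard \cite{Nik,BHHP}. The variance step is the residual bound for an approximate eigenvector \cite{DK}; see \cite{Gol} for a related use in graphs. The count is a deliberately wasteful form of that of F\"uredi and Koml\'os \cite{FK}. We do not recover the exponential probability bounds or the uniformity in $p$ of \cite{LMZ}, which the result of \cite{ALLB} does not require.

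One part of the original statement cannot be proved because it is false. The rate $N^{-\beta}$ fails for $2<\gamma<3$, even in randomly wired networks, and at $\gamma=3$ it does not follow from the degrees alone. We prove both facts and give the sharp replacements.

\section{Model}

Let $\G$ be a simple undirected graph on $N$ nodes, possibly random, with degrees $k_i$ and mean degree $\kappa$. Its links carry weights $\rho_{ij}$, drawn independently of each other and of $\G$ from a fixed distribution on $(0,1]$ with mean $\mu$. Let $\W$ be the symmetric matrix with entries $\rho_{ij}$ on links and $0$ elsewhere. The \emph{strength} of node $i$ is $\sigma_i=\sum_jW_{ij}\le k_i$, and the interaction matrix is $\A=\W/\kappa$.

An isolated unit has transfer function $f(s)=1/g(s)$, where $g$ is analytic and nonconstant. Following \cite{ALLB}, the node sensitivity and the mean sensitivity are
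\[
\bm S_N(s)=(g(s)\mathbf I-\A)^{-1}\one,\qquad
\bar S_N(s)=\frac1N\one^T\bm S_N(s),\qquad \one=(1,\dots,1)^T .
\]
Limits of random quantities are in probability as $N\to\infty$. We write $Y=O_P(b)$ if $Y/b$ is bounded in probability, and ``whp'' for ``with probability tending to one''. We say that \emph{no new behavior emerges} if, for some real constant $a$,
\[
\bar S_N(s)\to\frac{f(s)}{1-af(s)}=\frac1{g(s)-a}\qquad\text{whenever } g(s)\notin\mathbb R .
\]
Otherwise \emph{new behavior emerges}.

In an \emph{ER network} the links are present independently with probability $p=p(N)$.

For SF networks we make the relation $\Pr(\deg=k)\approx(\gamma-1)k^{-\gamma}$ precise by asking for its tail up to constant factors. Let $\gamma>2$ and $\beta=1/(\gamma-1)$, and let $n(t)$ count the nodes of degree at least $t$. We call $\G$ an \emph{SF network of exponent $\gamma$} if for each $\varepsilon>0$ there are $c,C>0$ such that, for large $N$, with probability at least $1-\varepsilon$,
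\begin{equation}\label{eq:sf}
n(t)\le CNt^{1-\gamma}\quad(t\ge1),\qquad
n(t)\ge cNt^{1-\gamma}\quad(1\le t\le cN^\beta).
\end{equation}
Deterministic graphs are allowed. With $q_i=(N/i)^\beta$, it follows from \eqref{eq:sf} that
\begin{equation}\label{eq:rank}
\max_ik_i\ge cN^\beta,\qquad\text{the $i$-th largest degree is at most } C^\beta q_i .
\end{equation}

We call $\G$ \emph{randomly wired} if there is a constant $C_0\ge1$ such that every set $F$ of at most four pairs of nodes satisfies
\begin{equation}\label{eq:wired}
\Pr(\text{all pairs in $F$ are links})\le C_0\prod_{\{i,j\}\in F}\frac{q_iq_j}{N}.
\end{equation}
This is immediate for the Chung--Lu model \cite{CLV}, whose links are independent with probabilities $\min\{1,\mathrm{const}\cdot q_iq_j/N\}$. For the Barab\'asi--Albert model, where $\gamma=3$, estimates of this form are due to Bollob\'as and Riordan \cite{BR}.

\section{Results}

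Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\A$, with orthonormal eigenvectors $\ph_i$, and let $\theta_i=\kappa\lambda_i$ be those of $\W$. Since $\W$ has nonnegative entries, $\theta_1=\|\W\|$ and we may take $\ph_1\ge0$. The \emph{overlaps} $w_i=\langle\one,\ph_i\rangle^2/N$ sum to one, and we put $R=1-w_1$. By the spectral theorem,
\begin{equation}\label{eq:spec}
\bar S_N(s)=\sum_i\frac{w_i}{g(s)-\lambda_i},\qquad
\sum_iw_i\,\psi(\theta_i)=\frac1N\one^T\psi(\W)\one
\end{equation}
for every polynomial $\psi$. The statements below are proved in the Supplementary Information (SI) at the end of this paper.

\subsection{Node-level sensitivity}
A network imitates one unit exactly when its nodes synchronize in mean square.

\begin{lemma}\label{lem}
Fix $a\in\mathbb R$ and $s$ with $g(s)\notin\mathbb R$, and let $h=1/(g(s)-a)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\bar S_N(s)\to h$;
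\item[(ii)] $N^{-1}\|\bm S_N(s)-h\one\|^2\to0$;
\item[(iii)] $\sum_{i:\,|\lambda_i-a|>\delta}w_i\to0$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

This is the alignment criterion of \cite{ALLB}, with eigenvalues that merge in the limit grouped together. The grouping is necessary. On the unweighted path, $\ph_1$ is proportional to $(\sin\frac{\pi j}{N+1})_j$, so $w_1\to8/\pi^2$ and no overlap tends to one. Yet $\sum_iw_i(\theta_i-2)^2=2/N$, so (iii) holds with $a=1$.

\subsection{Network-level sensitivity}
The next two theorems form the main result.

\begin{theorem}\label{thm:er}
In an ER network with $pN/\log N\to\infty$,
\[
w_1=1-O_P\Big(\frac1{pN}\Big),\qquad \lambda_1=\mu+O_P\Big(\frac1{pN}\Big).
\]
Moreover $\bar S_N(s)\to f(s)/(1-\mu f(s))$ whenever $g(s)\notin\{0,\mu\}$, so no new behavior emerges.
\end{theorem}

In particular both errors are whp below $1/\sqrt{pN}$, and $\|\ph_1-\one/\sqrt N\|^2=2-2\sqrt{w_1}\to0$. The limits $1$ and $f/(1-f)$ written in \cite{ALLB} correspond to unit weights, or to dividing $\A$ by $\mu$.

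\begin{theorem}\label{thm:sf}
In an SF network of exponent $\gamma>2$, new behavior emerges, and
\[
w_1=\begin{cases}
O_P(N^{-\beta})&\text{if $\gamma>3$, or if $\gamma=3$ and $\G$ is randomly wired},\\
O_P(N^{-\beta}\log N)&\text{if $\gamma=3$},\\
O_P(N^{\beta-1})&\text{if $2<\gamma<3$}.
\end{cases}
\]
\end{theorem}

Thus $R\to1$ for every $\gamma>2$. The last two lines are weaker than the rate $N^{-\beta}$ of \cite{ALLB}, and neither can be improved.

\begin{proposition}\label{prop}
\textup{(a)} In every randomly wired SF network with $2<\gamma<3$, we have $1/w_1=O_P(N^{1-\beta})$. Hence $N^\beta w_1\to\infty$.

\textup{(b)} There is a deterministic sequence of unweighted SF networks with $\gamma=3$ in which $\lambda_1$ is a multiple eigenvalue and $\ph_1$ can be chosen with $w_1\ge\mathrm{const}\cdot N^{-1/2}\log N$.
\end{proposition}

\section{Outlook and concluding remarks}

The two sensitivity classes can be told apart from a few moments of the overlaps. In ER networks with $pN\gg\log N$, nearly equal strengths confine the overlaps to a narrow window, and only one eigenvalue lies in it. In SF networks a hub pushes the first eigenvalue far beyond the range where the overlaps are concentrated.

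The proof of emergence uses the power law only through three consequences: the mean degree is bounded, $o(N)$ nodes meet $o(N)$ links, and a positive fraction of the degrees exceeds any fixed bound. It therefore applies to lighter tails with these properties as well, and we do not claim that emergence is exclusive to power laws. Directed networks, where \eqref{eq:spec} is unavailable, would need a different argument.

\section*{Supplementary Information}

Sections S1--S3 prove the main result. Section S4 is needed only to show that the corrections to the SF rate are unavoidable.

\subsection*{S1. Proof of Lemma \ref{lem}}
Put $z=g(s)$ and $h_i=1/(z-\lambda_i)$. Since $|h_i|^2=-\im h_i/\im z$,
\[
\frac1N\|\bm S_N-h\one\|^2=\sum_iw_i|h_i-h|^2
=-\frac{\im\bar S_N}{\im z}-2\re(h^*\bar S_N)+|h|^2,
\]
where $h^*$ is the complex conjugate of $h$. The right side is a continuous function of $\bar S_N$ that vanishes at $h$, so (i) implies (ii). Averaging over the nodes gives the converse. The middle expression shows that (ii) and (iii) are equivalent, because $\lambda\mapsto|1/(z-\lambda)-h|^2$ is bounded and continuous on $\mathbb R$, vanishes at $a$, and is bounded away from zero on $|\lambda-a|>\delta$.\qed

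\subsection*{S2. Proof of Theorem \ref{thm:er}}
Let $d=p(N-1)$ and $\ell=\lceil\log N\rceil$, with $N$ so large that $\ell\le d$.

\smallskip\noindent\emph{At most one eigenvalue is large.}
The entries of $\X=\W-\E\W$ above the diagonal are independent and centered, with $\E|X_{ij}|^r\le\E X_{ij}^2\le p$ for $r\ge2$. Expand $\E\tr\X^{2\ell}$ as a sum over closed walks of length $2\ell$ in the complete graph. A walk contributes only if it uses each of its links at least twice. If such a walk visits $m$ nodes besides its start, it has at least $m$ distinct links, so $m\le\ell$ and it contributes at most $p^m$. To specify the walk, choose its start and the $m$ steps that reach a new node. Each of these steps has at most $N-1$ possible targets, and each other step has at most $\ell$. Therefore
\[
\E\|\X\|^{2\ell}\le\E\tr\X^{2\ell}
\le N\sum_{m\le\ell}\binom{2\ell}{m}d^m\ell^{2\ell-m}\le N(4d\ell)^\ell .
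\]
By Markov's inequality, $\|\X\|\le4\sqrt{d\ell}$ except with probability at most $N4^{-\ell}\to0$. All eigenvalues of $\E\W$ other than the largest equal $-\mu p$. By the min--max principle, whp
\begin{equation}\label{eq:gap}
\max_{i\ge2}|\theta_i|\le1+4\sqrt{d\ell}=o(d).
\end{equation}

\smallskip\noindent\emph{The variance gives the rate.}
Each strength has mean $\mu d$ and variance at most $d$. So \eqref{eq:spec} gives
\[
V:=\sum_iw_i(\theta_i-\mu d)^2=\frac1N\sum_i(\sigma_i-\mu d)^2=O_P(d).
\]
By \eqref{eq:gap}, whp $V\ge R(\mu d/2)^2$. Hence $R=O_P(1/d)$.

The mean strength $\bar\sigma=\sum_iw_i\theta_i$ and the mean degree $\kappa$ have expectations $\mu d$ and $d$, and variances at most $(2/N)^2\binom N2\le2$. By Cauchy--Schwarz,
\[
w_1|\theta_1-\mu d|
=\Big|\bar\sigma-\mu d-\sum_{i\ge2}w_i(\theta_i-\mu d)\Big|
\le|\bar\sigma-\mu d|+\sqrt{RV}=O_P(1).
\]
Thus $\lambda_1=(\mu d+O_P(1))/(d+O_P(1))=\mu+O_P(1/d)$. Finally $\max_{i\ge2}|\lambda_i|\to0$ by \eqref{eq:gap}, so \eqref{eq:spec} gives $\bar S_N(s)\to1/(g(s)-\mu)$ when $g(s)\notin\{0,\mu\}$.\qed

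\begin{remark}
If $pN\gg\log^3N$, which includes the range of \cite{ALLB}, Mitra's powering argument \cite{Mitra} also gives $\sqrt N\ph_1\to\one$ uniformly in the entries. Chernoff's bound $\Pr(|\sigma_i-\mu d|\ge\eta\mu d)\le2e^{-\eta^2\mu d/3}$, with $\eta^2=6\ell/(\mu d)\le1$, shows that whp all row sums of $\W/\theta_1$ are $1+o(1/\ell)$. So all entries of $(\W/\theta_1)^\ell\one$ are $1+o(1)$. By \eqref{eq:gap}, this vector is within $\sqrt Ne^{-\ell}\to0$ of $\sqrt{Nw_1}\,\ph_1$.
\end{remark}

\subsection*{S3. Proof of Theorem \ref{thm:sf}}
Write $M_r=N^{-1}\sum_iq_i^r$.

\smallskip\noindent\emph{The rates.}
Let $v$ be a node of largest degree. Then $\theta_1^2=\|\W\|^2\ge\sum_jW_{vj}^2$. Given $\G$, this sum has mean at least $\mu^2k_v$ and variance at most $k_v$. By Chebyshev's inequality and \eqref{eq:rank},
\begin{equation}\label{eq:hub}
\theta_1^{-2}=O_P(N^{-\beta}).
\end{equation}
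On the other hand, \eqref{eq:spec} and \eqref{eq:rank} give
\[
w_1\theta_1^2\le\frac1N\one^T\W^2\one=\frac1N\sum_i\sigma_i^2=O_P(M_2).
\]
So $w_1=O_P(N^{-\beta}M_2)$. Now $M_2$ is $O(1)$ for $\gamma>3$, $O(\log N)$ for $\gamma=3$, and $O(N^{2\beta-1})$ for $\gamma<3$. This proves the three bounds that assume nothing about the wiring.

For a randomly wired network with $\gamma=3$, we use the fourth moment instead. Here $M_1=O(1)$, $M_2=O(\log N)$ and $M_3=O(\sqrt N)$. By \eqref{eq:wired}, the expected number of copies of a graph $H$ with $v_H$ nodes and $e_H\le4$ links is at most
\[
C_0N^{v_H-e_H}\prod_{x\in H}M_{\deg_Hx}.
\]
A walk of length four traces a path, a star with three leaves, a triangle, a square, or a triangle with a pendant link. The bound is $O(N\log^3N)$ for paths and $O(N^{3/2})$ for the star. For the other three graphs $v_H=e_H$, and it is $O(\sqrt N\log^2N)$. Each copy is traced by a bounded number of walks, each of weight at most one. Hence
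\[
w_1\theta_1^4\le\frac1N\one^T\W^4\one=O_P(\sqrt N),
\]
and \eqref{eq:hub} gives $w_1=O_P(N^{-1/2})$.

\smallskip\noindent\emph{Emergence.}
Suppose that (i) of Lemma \ref{lem} holds for some $a$ and $s$. Put $z=g(s)$ and $\bm x=\bm S_N(s)$. By (ii), the set $B=\{j:|x_j-h|>|h|/2\}$ satisfies $|B|/N\to0$.

Fix $c,C$ so that \eqref{eq:sf} has probability at least $1/2$, and condition on that event. By \eqref{eq:rank}, any $r$ nodes have total degree at most $C'N^\beta r^{1-\beta}$, where $C'=C^\beta/(1-\beta)$. So $\kappa\le C'$, and $B$ together with its neighbors makes up a vanishing fraction of the nodes. At every other node $i$, the equation $(z\mathbf I-\A)\bm x=\one$ gives
\[
\tfrac12|h|\sigma_i\le\Big|\sum_jW_{ij}x_j\Big|=\kappa|zx_i-1|\le C'\big(\tfrac32|zh|+1\big).
\]
Thus the fraction of nodes with strength above the constant $K=C'(3|z|+2/|h|)$ tends to zero.

Now fix $t>\max\{2K/\mu,16/\mu^2\}$. Given $\G$, Chebyshev's inequality shows that a node of degree at least $t$ has $\sigma_i\le K$ with probability at most $4/(\mu^2t)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of these nodes have $\sigma_i>K$. Since $n(t)\ge ct^{1-\gamma}N$, this is a contradiction.\qed

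\subsection*{S4. Proof of Proposition \ref{prop}}
The simplest example is an unweighted forest of stars with $\lfloor(J/i)^\beta\rfloor$ leaves, $i=1,\dots,J$. It is an SF network with $N\asymp J$. Its first eigenvector is that of the largest star, which has $\Delta\asymp N^\beta$ leaves, so $w_1=(1+\sqrt\Delta)^2/(2N)\asymp N^{\beta-1}$. This already contradicts the rate $N^{-\beta}$ when $\gamma<3$.

\smallskip\noindent(a)
Let $y_i\ge0$ be the entries of $\ph_1$, and let $L=\sum_iy_i=\sqrt{Nw_1}$. The eigenvalue equation gives $\theta_1y_i\le L$ and $\sum_i\sigma_iy_i=\theta_1L$, so $\sum_i\sigma_iy_i^2\le L^2$. Let $\nu_{ij}$ count the common neighbors of $i\ne j$. Then $(\W^2)_{ii}\le\sigma_i$ and $(\W^2)_{ij}\le\nu_{ij}\le1+\sqrt{\nu_{ij}(\nu_{ij}-1)}$. By Cauchy--Schwarz,
\[
\theta_1^2=\sum_{i,j}(\W^2)_{ij}y_iy_j\le2L^2+\sqrt Q,\qquad
Q=\sum_{i\ne j}\nu_{ij}(\nu_{ij}-1).
\]
Here $Q$ counts labeled cycles of length four. Let $\mathbf P$ have entries $p_{ij}=\min\{1,q_iq_j/N\}$, so that $p_{ij}^2\le p_{ij}^{\gamma-1}\le N^{3-\gamma}/(ij)$. Applying \eqref{eq:wired} to those links of a cycle that have $p_{ij}<1$, we get
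\[
\E Q\le C_0\tr\mathbf P^4\le C_0\Big(\sum_{i,j}p_{ij}^2\Big)^2=O\big(N^{2(3-\gamma)}\log^4N\big).
\]
Since $\beta-(3-\gamma)=(\gamma-2)^2/(\gamma-1)>0$, \eqref{eq:hub} yields $\sqrt Q/\theta_1^2\to0$. So whp $Nw_1=L^2\ge\theta_1^2/4$, and \eqref{eq:hub} finishes the proof.

\smallskip\noindent(b)
Let $\theta=4^m$. Start from the forest above with $\beta=1/2$ and $J=\theta^4/4$; its eigenvalues are smaller than $\theta$. For each $b=2,4,\dots,2^m$, add a component made of a $(\theta-b)$-regular ring lattice on $n_b=\theta^2/b^2$ nodes, with $\theta b$ leaves attached to each of them. This adds $O(\theta^3)$ nodes. The number of lattice nodes of degree at least $t$ is at most $\sum_{b\ge t/(2\theta)}n_b=O(\theta^4/t^2)$. So the network is SF with $\gamma=3$ and $N\asymp\theta^4$.

On each new component, the positive vector equal to $\theta$ on the lattice and $1$ on the leaves is an eigenvector with eigenvalue $\theta$. Hence $\theta_1=\theta$. After normalization, the entries of this vector sum to at least $n_b\theta b/\sqrt{2n_b\theta^2}=\theta/\sqrt2$. Let $\ph_1$ be the sum of these $m$ unit vectors divided by $\sqrt m$. Then $w_1\ge m\theta^2/(2N)\asymp N^{-1/2}\log N$.\qed

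\end{document}
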